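\documentclass[10pt]{article}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cova}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\TT}{\mathcal{T}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Norms of strongly log-concave vectors of nearly maximal covariance,
with the asymptotically sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
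\maketitle

\begin{abstract}
Hillion, Johnson and Saumard showed that a strongly log-concave vector in $\RR^d$
whose covariance equals its strong log-concavity parameter $\Sigma$ is Gaussian. We
assume only that the covariance is at least $(1-\eps)\Sigma$. We prove that, for every
norm, the expected norm of the centred vector is at least
$(1-o(1))\min\{1,\sqrt{\log(1/\eps)/\log d}\}$ times that of a
$\mathcal{N}_d(0,\Sigma)$ vector, where $o(1)\to0$ as $\eps\to0$, uniformly in
$d\geq2$. The Gaussian conditioned on a cube shows that this is asymptotically exact.
The same expression gives the correct order for all $\eps\leq1/2$. The proof uses
Lieb's concavity theorem and a stochastic localization adapted to the norm.
\end{abstract}

\section{Introduction and definitions}

This paper concerns strongly log-concave measures on $\RR^d$, $d\geq2$, whose
covariance is almost as large as possible. We write $\preceq$ for the Loewner order.

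\begin{definition}
Let $\Sigma$ be a positive definite $d\times d$ matrix. We write $X\in SLC(\Sigma,d)$
if the law of the random vector $X$ has a log-concave density with respect to
$\mathcal{N}_d(0,\Sigma)$.
\end{definition}

Our starting point is the following pair of known results.

\begin{proposition}\label{prop:known}
Let $X\in SLC(\Sigma,d)$ and $Z\sim\mathcal{N}_d(0,\Sigma)$.
\begin{enumerate}
\item[(a)] {\rm \cite[Theorem 4]{HJS}} We have $\cova(X)\preceq\Sigma$, with equality
only if $X-\EE X$ has the law of $Z$.
\item[(b)] {\rm \cite{Harge}} We have $\EE g(X-\EE X)\leq\EE g(Z)$ for every convex
$g:\RR^d\to\RR$.
\end{enumerate}
\end{proposition}

So the covariance alone detects equality in all the inequalities (b) at once. We ask how
far this persists when the equality in (a) is only approximate. No reverse of (b) can
then hold for all convex functions, since $X$ may be bounded. For norms there is one, and
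its strength is measured by the following constant.

\begin{definition}
For $0<\eps\leq1/2$, let $s(d,\eps)$ be the largest number such that
\[
\EE\|X-\EE X\|\ \geq\ s(d,\eps)\,\EE\|Z\|,\qquad Z\sim\mathcal{N}_d(0,\Sigma),
\]
for every $\Sigma$, every $X\in SLC(\Sigma,d)$ with $\cova(X)\succeq(1-\eps)\Sigma$, and
every norm $\|\cdot\|$ on $\RR^d$. Throughout we put
\[
\ell=\log(1/\eps),\qquad N=\max\{d,1/\eps\},\qquad L=\log N .
\]
\end{definition}

We prove (Corollary \ref{cor:main}) that, uniformly in $d$,
\begin{equation}\label{eq:main}
s(d,\eps)=(1+o(1))\sqrt{\ell/L}
=(1+o(1))\min\left\{1,\sqrt{\frac{\log(1/\eps)}{\log d}}\right\}
\qquad\mbox{as }\eps\to0 .
\end{equation}
In particular, if the covariance is correct up to a relative error $d^{-a}$, with
$0<a\leq1$ fixed, then all expected norms are correct up to the factor $\sqrt a+o(1)$,
and no better factor is possible.

Earlier results are of two kinds. Stability theorems in Wasserstein distance
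\cite{DF,CF} give additive errors. The simplest such estimate yields
$s(d,\eps)\geq1-\sqrt{\pi\eps d/2}$ (see Remark \ref{rem:last}), which is empty once
$\eps\geq1/d$. Multiplicative comparisons between isotropic log-concave vectors and
Gaussians were obtained by Eldan and Lehec \cite{EL} and, in the direction studied here,
by Bizeul and Klartag \cite{BK}. Their order is now known: see \cite{Bizeul},
\cite[Corollary 1.3]{RH}, and \cite{PP} for conditioned Gaussian measures. It gives
$s(d,\eps)\geq c/\sqrt{\log d}$, with no gain as $\eps$ decreases. For $\eps=d^{-a}$,
\eqref{eq:main} removes the factor $\sqrt{\log d}$ and identifies the limit.

In Section \ref{sec:entropy} we obtain the lower bound with an explicit constant, for all
$\eps\leq1/2$, from an entropy inequality for matrices. In Section \ref{sec:sharp}, which
is the main part of the paper, we obtain the constant $1-o(1)$. In Section \ref{sec:cube}
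we give the matching example.

Below, $G$ is a standard Gaussian vector in $\RR^d$, $|\cdot|$ is the Euclidean norm,
$\|\cdot\|_{HS}$ and $\|\cdot\|_1$ are the Hilbert--Schmidt and trace norms of a matrix,
and $C$ denotes universal constants.

\section{A bound for every $\eps\leq1/2$ via matrix entropy}\label{sec:entropy}

\begin{theorem}\label{thm:order}
For all $d\geq2$ and $0<\eps\leq1/2$ we have $s(d,\eps)\geq\frac1{10}\sqrt{\ell/L}$.
\end{theorem}

We begin with a reduction that is also used in Section \ref{sec:sharp}. After an affine
change of variables and a scaling of the norm, we may assume that $\Sigma=I$, $\EE X=0$
and $\EE\|G\|=1$.

Caffarelli's theorem \cite{Caffarelli} states that $X$ has the law of the image of $G$
under a $1$-Lipschitz gradient of a convex function. We write this map as
$x\mapsto x-\nabla\varphi(x)$ and put $H=\nabla^2\varphi$, so that $0\preceq H\preceq I$
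almost everywhere. For a unit vector $v$, the Gaussian Poincar\'e inequality gives
\[
1-\eps\leq\var\langle X,v\rangle\leq\EE|(I-H(G))v|^2\leq1-\langle\EE H(G)v,v\rangle .
\]
Hence
\begin{equation}\label{eq:H}
0\preceq H\preceq I,\qquad \EE H(G)\preceq\eps I,\qquad \EE\nabla\varphi(G)=0 .
\end{equation}

Next we smooth the norm $\psi=\|\cdot\|$. For $0<\sigma<1$ let
\[
\Psi(x)=\sigma^{-1}\,\EE\,\psi\big(\sigma x+\sqrt{1-\sigma^2}\,G\big),\qquad
F=\nabla^2\Psi,\qquad K=\sigma/\sqrt{1-\sigma^2}.
\]
The function $\Psi$ is convex, its derivatives of every positive order are bounded, and
$\nabla\Psi$ takes values in the dual unit ball. Integration by parts gives
$\tr F(x)=K\,\EE\langle G,\nabla\psi(\sigma x+\sqrt{1-\sigma^2}G)\rangle\leq K\,\EE\|G\|$.
Using also $\langle x,\nabla\psi(x)\rangle=\psi(x)$, we find
\begin{equation}\label{eq:F}
F\succeq0,\qquad \tr F\leq K,\qquad
\EE\tr F(G)=\EE\langle G,\nabla\Psi(G)\rangle=\sigma .
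\end{equation}

For $0\leq r<1$, let $Z,W$ be jointly Gaussian standard vectors with $\EE ZW^T=rI$, and
put
\[
c(r)=\cova(\varphi(W),\Psi(Z)).
\]
Differentiating the Hermite expansion, we have $c(0)=c'(0)=0$ and
\begin{equation}\label{eq:c}
c'(r)=\EE\langle\nabla\varphi(W),\nabla\Psi(Z)\rangle,\qquad
c''(r)=\EE\tr\big(H(W)F(Z)\big)\geq0 .
\end{equation}
Thus $c$ is non-negative and convex. This is the correlation inequality of Hu \cite{Hu},
which was combined with Caffarelli's theorem in \cite{Harge}. Since $\nabla\Psi(Z)$ lies
in the dual unit ball,
\begin{equation}\label{eq:basic}
\EE\|X\|\ \geq\ \EE\langle W-\nabla\varphi(W),\nabla\Psi(Z)\rangle\ =\ \sigma r-c'(r).
\end{equation}
It remains to bound $c'$ from above.

For a function $\Xi$ on $\RR^d$ with positive semidefinite matrix values, write
$\bar\Xi=\EE\,\Xi(G)$ and
\[
\Ent(\Xi)=\EE\tr\big(\Xi(G)\log\Xi(G)\big)-\tr(\bar\Xi\log\bar\Xi),\qquad
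P_r\Xi(x)=\EE\,\Xi\big(rx+\sqrt{1-r^2}\,G\big).
\]
The next statement is a known consequence of Lieb's work (see \cite{CT,LJL} for matrix
entropy inequalities of this type). We include the argument.

\begin{proposition}\label{prop:ent}
Let $\Xi\succeq0$ be smooth and bounded, with bounded derivatives.
\begin{enumerate}
\item[(a)] We have $\Ent(P_r\Xi)\leq r^2\Ent(\Xi)$ for $0\leq r\leq1$.
\item[(b)] If $\bar\Xi\preceq I$ and $\Xi\preceq bI$, then
$\sum_i\|\EE\,\partial_i\Xi(G)\|_{HS}^2\leq4\,(1+\log(1+b))\tr\bar\Xi$.
\end{enumerate}
\end{proposition}

\begin{proof}
By continuity we may suppose that $\Xi$ is bounded below by a positive multiple of $I$.
Let $B$ be a Brownian motion, and put $\Xi_t=\EE[\Xi(B_1)|B_t]$,
$\Xi_{i,t}=\EE[\partial_i\Xi(B_1)|B_t]$ and $e(t)=\EE\tr(\Xi_t\log\Xi_t)$. By It\^o's
formula,
\[
e'(t)=\frac12\sum_i\EE J(\Xi_t,\Xi_{i,t}),\qquad
J(A,S)=\int_0^\infty\tr\big(S(A+z)^{-1}S(A+z)^{-1}\big)\,dz .
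\]
The function $J$ is jointly convex \cite{Lieb}, and its arguments are martingales. So
$e'$ is non-decreasing, and $e$ is convex. Since $\Xi_t$ has the law of
$P_{\sqrt t}\,\Xi(G)$, this proves (a).

For (b), apply $e'(0)\leq e(1)-e(0)$ to the function $I+\Xi$. We have
$J(A,S)\geq\frac12\|S\|_{HS}^2$ when $0\prec A\preceq2I$. Also $e(0)\geq0$ here, and
$(1+x)\log(1+x)\leq(1+\log(1+b))x$ on $[0,b]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Take $\sigma=\sqrt3/2$, so that $K=2\sigma$. By \eqref{eq:F}, the function $F/\sigma$ has
mean trace $1$ and eigenvalues at most $2$, so $\Ent(F/\sigma)\leq\log(2d)\leq2L$. Put
$S=P_rF/\sigma$. Non-negativity of quantum relative entropy, followed by the
Golden--Thompson inequality $\tr e^{A+A'}\leq\tr(e^Ae^{A'})$, gives
\[
\ell\,\EE\tr(SH)\leq\Ent(S)+\log\EE\tr e^{\log\bar S+\ell H}
\leq\Ent(S)+\log\tr\big(\bar S\,\EE e^{\ell H}\big).
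\]
Here $S$ and $H$ are evaluated at $G$, and a singular $\bar S$ is handled by continuity.
By \eqref{eq:H}, $\EE e^{\ell H}\preceq I+(e^\ell-1)\EE H\preceq(2-\eps)I$. Moreover
$\log(2-\eps)\leq3\ell/5$, because $\eps^{3/5}(2-\eps)$ increases on $(0,1/2]$ and is
less than $1$ at $1/2$. Proposition \ref{prop:ent}(a) and \eqref{eq:c} now yield
\begin{equation}\label{eq:second}
c''(r)\leq\sigma\left(\frac{2r^2L}{\ell}+\frac35\right).
\end{equation}
Integrating and using \eqref{eq:basic}, we get
$\EE\|X\|\geq\sigma r\big(\frac25-\frac{2r^2L}{3\ell}\big)$. For $r^2=\ell/(5L)$ the
right side equals $\frac{2\sqrt3}{15\sqrt5}\sqrt{\ell/L}\geq\frac1{10}\sqrt{\ell/L}$.
\end{proof}

\begin{remark}\label{rem:obstacle}
To reach \eqref{eq:main} we need $c'(r)=o(r)$ whenever $r^2L\leq(1-\eta)\ell$, for any
fixed $\eta>0$. The size conditions on $H$ and $F$ do not imply this. Indeed, for
$H(x)=F(x)=xx^T/|x|^2$ we have $\EE H(G)=I/d$, yet $\EE\tr(H(W)F(Z))\to r^2$ as
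$d\to\infty$. So we must use the fact that $H$ and $F$ are Hessians.
\end{remark}

\section{The sharp constant using stochastic localization}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
For every $\delta>0$ there is $\eps_0>0$ such that
$s(d,\eps)\geq(1-\delta)\sqrt{\ell/L}$ for all $\eps\leq\eps_0$ and all $d\geq2$.
\end{theorem}

Call two standard Brownian motions $B,B'$ in $\RR^d$, in a common filtration $(\FF_t)$,
\emph{$r$-correlated} if $d[B_k,B'_l]=r\delta_{kl}\,dt$. For a positive definite matrix
martingale with $dY_t=\sum_kT_k\,dB_k$, define
\[
\II(Y)=\EE\int_0^\infty\sum_k\tr\big(T_kY_t^{-1}T_k\big)\,dt .
\]
(The integrand is the ``right logarithmic derivative'' Fisher information of quantum
statistics.) We first replace $F$ by a martingale with $\II(Y)=O(L)$. We then show that
such martingales are almost as hypercontractive as scalar ones.

The first step uses a variant of Eldan's stochastic localization \cite{Eldan}. We reveal
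the Gaussian vector slowly in the directions where the Hessian of $\Psi$ is large. The
gain comes from the symmetry of a third-order tensor, a property also exploited in
\cite{Guan}.

\begin{proposition}\label{prop:rep}
Assume \eqref{eq:H} and \eqref{eq:F}, let $0<r<1$, and put $\kappa=1/N$. There are
$r$-correlated Brownian motions $B,B'$ and bounded matrix martingales
\[
Y_t=\kappa I+\EE F(G)+\int_0^t\sum_kT_k\,dB_k,\qquad
H_t=\EE H(G)+\int_0^t\sum_kS_k\,dB'_k,
\]
with $Y_t\succeq\kappa I$ and $0\preceq H_t\preceq I$, such that
\begin{enumerate}
\item[(a)] $c(r)\leq\frac{r^2}2\,\EE\tr(Y_\infty H_\infty)$,
\item[(b)] $\EE(\tr Y_\infty)^2\leq5+8K$,
\item[(c)] $\II(Y)\leq4\,(1+\log(1+KN))$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The process.} Starting from $Z_0=W_0=0$ and $A_0=I$, solve
\[
dZ_t=A_t^TR_t^{1/2}dB_t,\qquad dW_t=A_t^TR_t^{1/2}dB'_t,\qquad
dA_t=-\tfrac12R_tA_t\,dt,
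\]
where, with $\EE_G$ denoting integration over an independent $G$,
\[
F_t=\EE_GF(Z_t+A_t^TG),\qquad D_t=A_tF_tA_t^T,\qquad R_t=\kappa(D_t+\kappa I)^{-1}.
\]
The coefficients are smooth functions of $(Z_t,A_t)$, and $A_t$ stays invertible. The
matrix $Q_t=A_t^TA_t$ satisfies $dQ_t=-A_t^TR_tA_t\,dt$. Hence $A_t$ is a contraction,
there is no explosion, and $\frac{\kappa}{K+\kappa}I\preceq R_t\preceq I$. It follows
that $Q_t\to0$ at a deterministic exponential rate.

Both $Z$ and $W$ have bracket $I-Q_t$, and their joint bracket is $r(I-Q_t)$. By It\^o's
formula applied to characteristic functions, given $\FF_t$ the vectors $Z_\infty-Z_t$
and $W_\infty-W_t$ are jointly Gaussian and centred, with covariances $Q_t$ and
cross-covariance $rQ_t$. In particular $(Z_\infty,W_\infty)$ has the law of the pair
$(Z,W)$ defining $c(r)$.

For $f$ of polynomial growth, we therefore have $\EE[f(Z_\infty)|\FF_t]=u(Z_t,Q_t)$,
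where $u(x,Q)=\EE f(x+Q^{1/2}G)$. By the heat equation, this martingale has differential
$\langle\nabla_xu,dZ_t\rangle$. The same holds for $W$. We take
$H_t=\EE[H(W_\infty)|\FF_t]$, which has the required form.

Let $\widetilde\Psi_t(g)=\Psi(Z_t+A_t^Tg)$, so that
$D_t=\EE_G\nabla^2\widetilde\Psi_t(G)$. Let
$\TT_{ijl}=\EE_G\,\partial_{ijl}\widetilde\Psi_t(G)$, a symmetric tensor, and let $\TT_l$
be the matrix $(\TT_{ijl})_{i,j}$. Since $R_t$ commutes with $D_t$,
\begin{equation}\label{eq:D}
dD_t=\sum_k\Theta_k\,dB_k-R_tD_t\,dt,\qquad\Theta_k=\sum_l(R_t^{1/2})_{lk}\TT_l .
\end{equation}
Put $M_t=A_t^TR_tD_tA_t\succeq0$ and
\[
Y_t=\kappa I+A_t^TD_tA_t+2\int_0^tM_u\,du .
\]
By \eqref{eq:D} and the equation for $A_t$, the drift of $A_t^TD_tA_t$ is $-2M_t$. So $Y$
is a martingale with $T_k=A_t^T\Theta_kA_t$. It is bounded because $Q_t$ decays
exponentially, and $Y_\infty=\kappa I+2\int_0^\infty M_t\,dt$.

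\emph{Proof of (a).} Let $p_t=\EE[\nabla\varphi(W_\infty)|\FF_t]$ and
$v_t=\EE[\nabla\Psi(Z_\infty)|\FF_t]$. The martingales of $\varphi(W_\infty)$ and
$\Psi(Z_\infty)$ have differentials $\langle p_t,dW_t\rangle$ and
$\langle v_t,dZ_t\rangle$, so
\[
c(r)=r\,\EE\int_0^\infty\langle p_t,A_t^TR_tA_tv_t\rangle\,dt .
\]
Furthermore $dp_t=H_t\,dW_t$ and $dv_t=F_t\,dZ_t$. Hence $\langle p_t,Q_tv_t\rangle$ has
drift
\[
-\langle p_t,A_t^TR_tA_tv_t\rangle+r\tr\big(H_tQ_tF_tA_t^TR_tA_t\big)
=-\langle p_t,A_t^TR_tA_tv_t\rangle+r\tr(H_tM_t).
\]
This process vanishes at $t=0$ by \eqref{eq:H}, and tends to $0$ in $L^1$. Therefore
\[
c(r)=r^2\,\EE\int_0^\infty\tr(H_tM_t)\,dt
=\frac{r^2}2\,\EE\tr\big(H_\infty(Y_\infty-\kappa I)\big),
\]
which gives (a).

\emph{Proof of (b).} Let $V_t=\int_0^t\tr(R_uD_u)\,du$. By \eqref{eq:D},
$\EE[V_\infty-V_t|\FF_t]=\tr D_t\leq K$, and in particular $\EE V_\infty=\sigma\leq1$.
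Thus
\[
\EE V_\infty^2=2\,\EE\int_0^\infty(V_\infty-V_t)\,dV_t\leq2K .
\]
Since $\tr Y_\infty\leq1+2V_\infty$, we obtain (b).

\emph{Proof of (c).} Fix $t$ and drop it from the notation. From
$Y\succeq A^T(D+\kappa I)A$ we get $AY^{-1}A^T\preceq R/\kappa$. As $A$ is a contraction,
\[
\sum_k\tr(T_kY^{-1}T_k)\leq\frac1\kappa\sum_k\tr(\Theta_kR\,\Theta_k).
\]
In an orthonormal basis diagonalizing $R$, the symmetry of $\TT$ gives
\begin{equation}\label{eq:swap}
\sum_k\tr(\Theta_kR\,\Theta_k)=\sum_{i,j,l}R_{jj}R_{ll}\,\TT_{ijl}^2
=\sum_i\|R^{1/2}\TT_iR^{1/2}\|_{HS}^2 .
\end{equation}
Now apply Proposition \ref{prop:ent}(b) to
$\Xi(g)=\kappa^{-1}R^{1/2}\nabla^2\widetilde\Psi(g)R^{1/2}$. We have
$0\preceq\Xi\preceq KN\,I$, $\bar\Xi=RD/\kappa=D(D+\kappa I)^{-1}\preceq I$, and
$\EE\,\partial_i\Xi(G)=\kappa^{-1}R^{1/2}\TT_iR^{1/2}$. Hence
\[
\sum_k\tr(T_kY^{-1}T_k)\leq4\,(1+\log(1+KN))\tr(RD).
\]
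Integrating in time and using $\EE V_\infty\leq1$ proves (c).
\end{proof}

The second step follows the scheme of Neveu's martingale proof of hypercontractivity
\cite{Neveu}. For matrices it produces an error term, which the next lemma controls. For
$Y\succ0$ and symmetric $T$, let $\Delta_p(Y,T)$ denote the second derivative of
$(Y+uT)^p$ at $u=0$.

\begin{lemma}\label{lem:error}
There is a universal $\beta_0\in(0,1/2]$ with the following property. Let
$0<\beta\leq\beta_0$, $0<r\leq1$, $\alpha=1-r^2\beta$ and $q=\alpha/(1-\beta)$. Let
$Y\succeq\kappa I$ with $\kappa>0$, let $T$ be symmetric, and let $U$ be the derivative
of $(Y+uT)^q$ at $u=0$. Then
\[
E:=\Delta_\alpha(Y,T)-r^2\Delta_{1-\beta}(Y^q,U)\quad\mbox{satisfies}\quad
\|E\|_1\leq Cr^2\beta^2\kappa^{\alpha-1}\tr(TY^{-1}T).
\]
\end{lemma}

\begin{proof}
For $0<p<1$, the formula
$x^p=\frac{\sin\pi p}\pi\int_0^\infty z^{p-1}\frac x{x+z}\,dz$ gives
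\[
\Delta_p(Y,T)=-\frac{2\sin\pi p}{\pi}\int_0^\infty
z^p\,(Y+z)^{-1}T(Y+z)^{-1}T(Y+z)^{-1}\,dz .
\]
Take $Y$ diagonal with entries $\lambda_i$. Then
$U_{ij}=T_{ij}(\lambda_i^q-\lambda_j^q)/(\lambda_i-\lambda_j)$, where the quotient is
read as a derivative if $\lambda_i=\lambda_j$. In the integral for
$\Delta_{1-\beta}(Y^q,U)$, replace $z$ by $z^q$. We obtain
\[
E=\frac{2\sin(\pi r^2\beta)}\pi\int_0^\infty z^\alpha\sum_j\big(yy^T-xx^T\big)\,dz .
\]
Here the vectors $x,y$ depend on $j$ and $z$, and are given by
$x_i=T_{ij}(\lambda_i+z)^{-1}(\lambda_j+z)^{-1/2}$ and $y_i=\theta_ix_i$, with
\[
\theta_i=\left(\frac{r^2q\sin\pi\beta}{\sin(\pi r^2\beta)}\right)^{1/2}
\frac{\lambda_i^q-\lambda_j^q}{\lambda_i-\lambda_j}\cdot
\frac{\lambda_i+z}{\lambda_i^q+z^q}\cdot
\left(\frac{z^{q-1}(\lambda_j+z)}{\lambda_j^q+z^q}\right)^{1/2}.
\]
We have $1\leq q\leq1+2\beta$, and the first factor is $1+O(\beta)$. Each of the numbers
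\[
\frac{\lambda_i^q-\lambda_j^q}{q(\lambda_i-\lambda_j)},\qquad
\frac{\lambda_i^q+z^q}{\lambda_i+z},\qquad
\frac{\lambda_j^q+z^q}{\lambda_j+z},\qquad z^{q-1}
\]
lies between the $(q-1)$th powers of the smallest and the largest of
$\lambda_i,\lambda_j,z$. Let $\omega_i$ be the ratio of the largest of these three to the
smallest. Then $|\log\theta_i|\leq C\beta(1+\log\omega_i)$, so
$|\theta_i-1|\leq C\beta\omega_i^{1/8}$ if $\beta_0$ is small enough. It follows that
\[
\|yy^T-xx^T\|_1\leq|y-x|\,(|x|+|y|)\leq C\beta\sum_i\omega_i^{1/4}x_i^2 .
\]
Let $m$ and $m'$ be the smaller and the larger of $\lambda_i,\lambda_j$. Then
$\omega_i\leq(m'+z)(m+z)/(mz)$ and $(\lambda_i+z)^2(\lambda_j+z)\geq(m+z)^2(m'+z)$.
Consequently
\[
\int_0^\infty\frac{z^\alpha\,\omega_i^{1/4}\,dz}{(\lambda_i+z)^2(\lambda_j+z)}
\leq m^{-1/4}\int_0^\infty\frac{z^{\alpha-1/4}\,dz}{(m+z)^{5/2}}
\leq Cm^{\alpha-2}
\leq C\kappa^{\alpha-1}\left(\frac1{\lambda_i}+\frac1{\lambda_j}\right).
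\]
Finally, $\sum_{i,j}T_{ij}^2(\lambda_i^{-1}+\lambda_j^{-1})=2\tr(TY^{-1}T)$ and
$\sin(\pi r^2\beta)\leq\pi r^2\beta$.
\end{proof}

\begin{proposition}\label{prop:hyper}
Let $B,B'$ be $r$-correlated with $0<r\leq1$. Let $Y$ and $\hat H$ be bounded matrix
martingales with $dY_t=\sum_kT_k\,dB_k$ and $d\hat H_t=\sum_k\hat S_k\,dB'_k$. Suppose
that $Y_t\succeq\kappa I$ and $\kappa'I\preceq\hat H_t\preceq I$ for some
$\kappa,\kappa'>0$. Then, for $0<\beta\leq\beta_0$ and $\alpha=1-r^2\beta$,
\[
\EE\tr(Y_\infty^\alpha\hat H_\infty^\beta)\leq\EE\tr(Y_0^\alpha\hat H_0^\beta)
+Cr^2\beta^2\kappa^{\alpha-1}\,\II(Y).
\]
\end{proposition}

\begin{proof}
Let $\dot Y_k$ be the derivative of $Y\mapsto Y^\alpha$ in the direction $T_k$, and
$\dot H_k$ that of $\hat H\mapsto\hat H^\beta$ in the direction $\hat S_k$. By It\^o's
formula, the drift of $\tr(Y^\alpha\hat H^\beta)$ is
\[
\frac12\sum_k\Big\{\tr\big(\Delta_\alpha(Y,T_k)\hat H^\beta\big)
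+2r\tr(\dot Y_k\dot H_k)+\tr\big(Y^\alpha\Delta_\beta(\hat H,\hat S_k)\big)\Big\}.
\]
Lieb's concavity theorem \cite{Lieb} states that
$(P,\hat H)\mapsto\tr(P^{1-\beta}\hat H^\beta)$ is jointly concave on positive definite
matrices. Let $q$ and $U_k$ be as in Lemma \ref{lem:error}, with $T=T_k$. Take the second
derivative of Lieb's function at $(Y^q,\hat H)$ in the direction $(rU_k,\hat S_k)$. Since
$(Y^q)^{1-\beta}=Y^\alpha$, the chain rule gives
\[
r^2\tr\big(\Delta_{1-\beta}(Y^q,U_k)\hat H^\beta\big)+2r\tr(\dot Y_k\dot H_k)
+\tr\big(Y^\alpha\Delta_\beta(\hat H,\hat S_k)\big)\leq0 .
\]
So the drift is at most $\frac12\sum_k\tr(E_k\hat H^\beta)\leq\frac12\sum_k\|E_k\|_1$,
where $E_k$ is the matrix of Lemma \ref{lem:error}. We apply that lemma and integrate up
to localizing stopping times. The result follows by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
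Fix $\sigma,\eta\in(0,1)$ and $m,\tau\geq1$. Put
\[
r=\sqrt{(1-\eta)\ell/L},\qquad\beta=m/\ell,\qquad\alpha=1-r^2\beta,
\]
and suppose that $\eps$ is so small that $\beta\leq\beta_0$. Take $Y$ and $H_t$ from
Proposition \ref{prop:rep}, and let $\hat H_t=(H_t+\eps I)/2$. Then
$\frac\eps2I\preceq\hat H_t\preceq I$ and $\hat H_0\preceq\eps I$.

We have $\tr Y_0\leq2$ and $\kappa^{\alpha-1}=N^{1-\alpha}=e^{(1-\eta)m}$. Hence
\[
\tr(Y_0^\alpha\hat H_0^\beta)\leq\eps^\beta d^{1-\alpha}(\tr Y_0)^\alpha\leq2e^{-\eta m}.
\]
By Proposition \ref{prop:rep}(c), $\II(Y)\leq C_\sigma L$, where $C_\sigma$ denotes a
constant depending only on $\sigma$. Since $r^2L\leq\ell$, Proposition \ref{prop:hyper}
gives
\[
\EE\tr(Y_\infty^\alpha\hat H_\infty^\beta)\leq2e^{-\eta m}+C_\sigma m^2e^m/\ell .
\]
If $\tr Y_\infty\leq\tau$, then $Y_\infty\preceq\tau Y_\infty^\alpha$, and we always have
$\hat H_\infty\preceq\hat H_\infty^\beta$. If $\tr Y_\infty>\tau$, then
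$\tr(Y_\infty\hat H_\infty)\leq(\tr Y_\infty)^2/\tau$. Using parts (a) and (b) of
Proposition \ref{prop:rep}, we conclude that
\[
\frac{c(r)}{r^2}\leq\EE\tr(Y_\infty\hat H_\infty)\leq
\zeta:=\tau\left(2e^{-\eta m}+\frac{C_\sigma m^2e^m}{\ell}\right)+\frac{5+8K}{\tau}.
\]
As $c$ is convex and non-negative, $c'((1-\eta)r)\leq c(r)/(\eta r)\leq r\zeta/\eta$.
Applying \eqref{eq:basic} at $(1-\eta)r$ gives
\[
\EE\|X\|\geq\sqrt{1-\eta}\,\Big(\sigma(1-\eta)-\frac\zeta\eta\Big)\sqrt{\ell/L}.
\]
The number $\zeta$ does not depend on $d$, on $X$ or on the norm. Choose $\sigma$ and
$\eta$ so that $\sigma(1-\eta)^{3/2}\geq1-\delta/2$. Then choose $\tau$, then $m$, and
finally $\eps_0$, so that $\zeta\leq\eta\delta/2$ for all $\eps\leq\eps_0$.
\end{proof}

\section{Extremality of the Gaussian conditioned on a cube}\label{sec:cube}

The example is a product measure, tested against the maximum norm.

\begin{proposition}\label{prop:cube}
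For all $d\geq2$ and $0<\eps\leq1/2$ we have $s(d,\eps)\leq C\sqrt{\ell/L}$. Moreover
$s(d,\eps)\leq(1+o(1))\sqrt{\ell/L}$ as $\eps\to0$, uniformly in $d$.
\end{proposition}

\begin{proof}
If $d<1/\eps$ then $\ell=L$, and a Gaussian $X$ shows that $s(d,\eps)\leq1$. So assume
that $d\geq1/\eps$. A standard normal variable conditioned on $[-t,t]$ has variance
$1-h(t)$, where
\[
h(t)=\frac{t\,e^{-t^2/2}}{\int_0^te^{-x^2/2}\,dx}.
\]
The function $h$ is continuous and positive, tends to $1$ at $0$, and satisfies
$\log(1/h(t))\sim t^2/2$ as $t\to\infty$. Let $t_\eps$ be the smallest solution of
$h(t)=\eps$. Then $t_\eps\sim\sqrt{2\ell}$ as $\eps\to0$, and $t_\eps\leq C\sqrt\ell$
for all $\eps\leq1/2$.

Let $X$ be $G$ conditioned on $[-t_\eps,t_\eps]^d$. Then $X\in SLC(I,d)$, $\EE X=0$,
$\cova(X)=(1-\eps)I$ and $\|X\|_\infty\leq t_\eps$. On the other hand,
$\EE\|G\|_\infty\geq C^{-1}\sqrt{\log d}$, and $\EE\|G\|_\infty\sim\sqrt{2\log d}$ as
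$d\to\infty$. Since $d\geq1/\eps$, both claims follow.
\end{proof}

Theorems \ref{thm:order} and \ref{thm:sharp} and Proposition \ref{prop:cube} together
give the result announced in the introduction.

\begin{corollary}\label{cor:main}
For all $d\geq2$ and $0<\eps\leq1/2$,
\[
\frac1{10}\sqrt{\ell/L}\leq s(d,\eps)\leq C\sqrt{\ell/L},\qquad\mbox{and}\qquad
\lim_{\eps\to0}\ \sup_{d\geq2}\left|\frac{s(d,\eps)}{\sqrt{\ell/L}}-1\right|=0 .
\]
In particular, let $\eps_d\in(0,1/2]$ and $d\to\infty$. Then $s(d,\eps_d)$ stays bounded
away from $0$ if and only if $\eps_d\leq d^{-a}$ for some $a>0$ and all large $d$. It
tends to $1$ if and only if $\eps_d\leq d^{-1+o(1)}$.
\end{corollary}

\begin{remark}\label{rem:last}
Corollary \ref{cor:main} does not identify the leading constant for a fixed $\eps$, and
we have not optimized the $o(1)$ term. When $\eps d$ is small, a direct estimate is
available. By the Poincar\'e inequality and \eqref{eq:H},
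$\EE|\nabla\varphi(G)|^2\leq\EE\tr H(G)^2\leq\eps d$. Also
$\|x\|\leq\sqrt{\pi/2}\,|x|\,\EE\|G\|$ for every norm. Hence
$s(d,\eps)\geq1-\sqrt{\pi\eps d/2}$.
\end{remark}

\end{document}
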